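# Multi-label cooperative cuts with ordered boundary costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-label cooperative cut model of Jegelka and Bilmes, each label pays its own submodular cost for its outgoing boundary. Their approximation factor $\beta(1+\gamma)$ contains the loss $\beta$ from linearizing these costs and the largest ratio $\gamma$ between two labels' costs on one edge. We ask whether $\gamma$ can be removed when some labels are known to be more expensive than others on every edge. For $L$ totally ordered labels it can: we obtain the factor $2^{L-2}\beta$, which is exactly optimal under the Unique Games Conjecture. Under the same conjecture, exponential growth in $L$ is unavoidable even for multiples of a single directed cut function. We also classify all partial orders on the labels into three levels of approximability.

## 1. Introduction

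Cooperative cuts replace the sum of edge weights in a graph cut by a submodular function of the cut edges. Jegelka and Bilmes [10] extend them to a label set $\mathcal L$ of size $L\ge2$. Their main model uses a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes and $m$ edges; we allow parallel edges. The boundary of label $k$ is $\Gamma_k(\mathbf x)=\{(i,j)\in\mathcal E: x_i=k\ne x_j\}$, and the energy is

$$E_f(\mathbf x)=\sum_i\psi_i(x_i)+\sum_{k\in\mathcal L}f_k(\Gamma_k(\mathbf x)). \tag{1}$$

Here $\psi_i\ge0$, and each $f_k$ is nondecreasing and submodular with $f_k(\emptyset)=0$. The single-edge costs $c_k(e)=f_k(\{e\})$ give a pairwise upper bound on $E_f$,

$$E_h(\mathbf x)=\sum_i\psi_i(x_i)+\sum_{e=(i,j):\,x_i\ne x_j}c_{x_i}(e). \tag{2}$$

An energy has *parameters* $\beta$ and $\gamma$ if, for all labels $k,\ell$, edge sets $A$ and edges $e$,

$$\sum_{e'\in A}c_k(e')\le\beta f_k(A),\qquad c_k(e)\le\gamma\,c_\ell(e).$$

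The value $\gamma=\infty$ imposes no condition. We have $E_f\le E_h\le\beta E_f$, and $\beta=1$ is the *modular* case. Applying expansion moves [1] to $E_h$, Jegelka and Bilmes state the factor $\beta(1+\gamma)$ [10, Lemmas 3 and 4].

This guarantee weakens as the labels become more different, even when they differ in a simple way. Take two nodes, joined in both directions by edges with costs $(c_1,c_2,c_3)=(\gamma,1,1)$. Let $\psi_1(1)=\psi_2(1)=\gamma$ and $\psi_1(2)=\psi_2(3)=0$, and make the other unary costs prohibitive. No expansion improves the labeling $(1,1)$, which has energy $2\gamma$. The labeling $(2,3)$ has energy $2$.

In this example all edges agree about which labels are expensive. We ask whether a different algorithm can use such agreement to remove $\gamma$, and how much agreement it needs.

Earlier work covers two extremes. Suppose $f_k=b_kf$, where $f$ is modular and gives opposite edges equal weights. Then (1) is metric labeling [14] with a star metric, and Kuroki and Matsui [16] obtain the factor $5.281$ for every $L$. At the other extreme, general submodular cost allocation [2] admits no multiplicative guarantee [6]. We show that edge directions alone, with the same costs $b_kf$, turn the constant of [16] into an exponential in $L$, assuming the Unique Games Conjecture.

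Our approach uses the theory of valued constraint satisfaction. Ene, Vondrák and Wu [7] convert integrality gaps into hardness. Dalmau, Krokhin and Manokaran [3] characterize finite gaps by the existence of Lipschitz rounding rules. Classifications of approximability are known for Boolean problems [12] and for some problems with hard constraints and unary costs [4, 15]. These results do not determine the factors for (1), and to our knowledge ordered directed costs have not been studied.

## 2. Ordered cooperative cut models

**Definition 1.** *An energy* respects *a partial order $\succeq$ on $\mathcal L$ if $k\succeq\ell$ implies $c_k(e)\ge c_\ell(e)$ for every edge $e$.*

We distinguish three types of orders.

**O1** The order is total, except that the two highest labels may be incomparable. We then number the labels so that $1,2\succ3\succ4\succ\dots\succ L$.

**O2** The order is not of type O1, but it becomes total after one label is deleted.

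**O3** All remaining orders.

Throughout, an algorithm is deterministic, runs in polynomial time, and accesses the $f_k$ by value queries. Finite parameters $\beta,\gamma\ge1$ are rational. "Under UGC" means that we assume P $\ne$ NP and the Unique Games Conjecture [13], a proof of which has been announced [18].

**Theorem 1.** *Fix a partial order on $L$ labels, and consider the energies that respect it, with no bound on $\gamma$.*

1. *For type O1 and each $\beta$, an algorithm achieves the factor $2^{L-2}\beta$. Under UGC, no algorithm achieves a smaller constant.*
2. *For type O2, an algorithm achieves the factor $n+m$. For every $\epsilon>0$, the factor $2^{\log^{1-\epsilon}n}$ is NP-hard, even for modular energies.*
3. *For type O3, it is NP-hard to decide whether the minimum energy is zero, even for modular energies.*

Thus one label may have arbitrary costs without destroying approximability, provided the others are totally ordered. A constant factor requires type O1.

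The next theorem shows that, under UGC, the factor $\beta(1+\gamma)$ can be improved by more than an absolute constant only for type O1 with $\gamma\gg2^L$.

**Theorem 2.** *Fix a partial order and finite parameters $\beta,\gamma$. Under UGC, no algorithm achieves a constant factor below $\frac13\beta\min\{\gamma,2^{L-2}\}$ for type O1, or below $\frac13\beta\gamma$ for types O2 and O3.*

Exponential growth already occurs when the labels differ only by a scale factor.

**Theorem 3.** *Fix $L\ge4$. Let $f_k=b_kf$, where the modular function $f$ and the scalars $b_k>0$ are part of the input. An algorithm achieves the factor $2^{L-2}$. Under UGC, no algorithm achieves a constant below $2^{L-3}$.*

Section 3 gives the algorithms and Section 4 constructs difficult modular energies. Section 5 passes to cooperative energies and completes the proofs.

## 3. Upper bounds

A set $U\subseteq\mathcal L$ is an *upper set* if $\ell\in U$ and $k\succeq\ell$ imply $k\in U$. If an energy respects the order, then every set

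$$U_t(e)=\{k:c_k(e)>t\}$$

is an upper set.

We begin with a coarse bound. It combines the bottleneck argument of [12] with propagation on an ordered domain [9].

**Lemma 1.** *For types O1 and O2, an algorithm finds $\mathbf x$ with $E_f(\mathbf x)\le(n+m)\min E_f$.*

*Proof.* Choose a label $b$ whose deletion leaves a total order. Arrange the labels in a sequence with $b$ first, followed by the others from lowest to highest.

Given $t$, we test whether some labeling makes every term of (2) at most $t$. This requires $x_i\in D_i=\{k:\psi_i(k)\le t\}$. For each edge $e=(i,j)$, it also requires that $x_i\in U_t(e)$ implies $x_j=x_i$.

Repeatedly delete a label from a set $D_i$ if, on some incident edge, it has no compatible label in the set at the other endpoint. No solution is lost. If no set becomes empty, give each node the first label remaining in its set.

To check this labeling, let $k$ and $\ell$ be the labels chosen at the tail and head of $e=(i,j)$, and suppose $k\in U_t(e)$. Since $k$ has a compatible label, $k\in D_j$. If $k=b$, it follows that $\ell=b$. Otherwise $b\notin D_i$, so every label in $D_i$ is at least as high as $k$, and $D_i\subseteq U_t(e)$. Since $\ell$ has a compatible label, $\ell\in D_i$. Both labels lie in both sets, and hence $k=\ell$.

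Now take the smallest feasible $t$ among $0$ and the unary and edge costs. Monotonicity of the $f_k$ gives $t\le\min E_f$. The labeling found satisfies $E_f\le E_h\le(n+m)t$. ∎

For type O1 we use the Lovász relaxation [2] of $E_h$. It assigns a probability vector $p_i$ on $\mathcal L$ to each node and minimizes

$$\mathrm{LP}(p)=\sum_{i,k}\psi_i(k)p_{ik}+\sum_{e=(i,j)}\sum_kc_k(e)\,(p_{ik}-p_{jk})^+ . \tag{3}$$

This is a linear program, and its minimum is at most $\min E_h$. We write $d(p,q)=\sum_k(p_k-q_k)^+$ for the total variation distance, and $p(S)=\sum_{k\in S}p_k$.

**Lemma 2.** *For type O1, every fractional solution $p$ can be rounded to a labeling with $E_h(\mathbf x)\le2^{L-2}\,\mathrm{LP}(p)$. The time is polynomial in $2^L$ and the input size.*

The rounding treats a probability vector as a weighted voting game. Draw one threshold $\theta$ uniformly from $(0,1)$, and define

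$$G_p(S)=\mathbf 1[\,p_1+p(S)>\theta\,],\qquad S\subseteq\{3,\dots,L\}.$$

A label $k\ge3$ is *pivotal* if $G_p(S\cup\{k\})\ne G_p(S)$ for some $S$. Let $r(p)$ be the pivotal label of largest index, that is, the cheapest one. If no label is pivotal, then $G_p$ is constant. In that case put $r(p)=1$ if $G_p\equiv1$, and $r(p)=2$ if $G_p\equiv0$. Node $i$ receives the label $r(p_i)$.

In all three cases $p_{r(p)}>0$. Moreover, $r(p)$ depends only on the function $G_p$. Lemma 2 rests on two further properties.

**Claim 1.** *If $U$ is an upper set, $r(p)\in U$, and $q_k\ge p_k$ for all $k\in U$, then $r(q)=r(p)$.*

**Claim 2.** *For all $p,q$, we have $\Pr[r(p)\ne r(q)]\le2^{L-2}d(p,q)$.*

For Claim 1 we show that $G_q=G_p$. If $U=\{1\}$, then $q_1\ge p_1>\theta$, so both games are identically one. If $U=\{2\}$, then $1-q_2\le1-p_2\le\theta$, so both are identically zero.

Otherwise $U=\{1,\dots,k\}$ for some $k\ge2$. Given $S$, put $S^-=S\cap U$ and $S^+=S\cup(\mathcal L\setminus U)$. Both $\{1\}\cup S^-$ and the complement of $\{1\}\cup S^+$ lie in $U$. Therefore

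$$p_1+p(S^-)\ \le\ q_1+q(S)\ \le\ p_1+p(S^+).$$

No label outside $U$ is pivotal for $p$, so $G_p(S^-)=G_p(S)=G_p(S^+)$. The inequalities force $G_q(S)$ to take the same value. This proves Claim 1.

For each of the $2^{L-2}$ sets $S$, the numbers $p_1+p(S)$ and $q_1+q(S)$ differ by at most $d(p,q)$. The threshold separates them with at most this probability. A union bound proves Claim 2.

*Proof of Lemma 2.* Let $q$ be obtained from a probability vector $p$ by moving all mass of label $k$ to another label. Then $r(q)\ne k$, so Claim 2 gives $\Pr[r(p)=k]\le2^{L-2}p_k$. This bounds the unary terms.

Next, let $p$ and $q$ be the vectors at the tail and head of an edge $e$. For an upper set $U$, put $D=\sum_{k\in U}(p_k-q_k)^+$. Construct $q'$ from $q$ by raising each deficient coordinate in $U$ to $p_k$. Remove the same total mass $D$ from coordinates with $q_k>p_k$, without taking them below $p_k$. This is possible because $D\le d(p,q)$.

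Now $q'\ge p$ on $U$ and $d(q,q')=D$. Claims 1 and 2 give

$$\Pr[r(p)\in U,\ r(q)\ne r(p)]\le\Pr[r(q)\ne r(q')]\le2^{L-2}\sum_{k\in U}(p_k-q_k)^+ .$$

Set $U=U_t(e)$ and integrate over $t\ge0$. The left side becomes the expected cost of $e$ in (2). The sum on the right becomes its cost in (3). Hence $\mathbb E\,E_h(\mathbf x)\le2^{L-2}\mathrm{LP}$.

The labeling changes at no more than $n2^{L-2}$ values of $\theta$. We can therefore enumerate all outcomes and keep the best. ∎

## 4. Lower bound constructions

All energies in this section are modular. Fix $\gamma\in[1,\infty]$, with $1/\infty=0$.

For an upper set $U$, a *$U$-edge of weight $w$* has cost $w$ for labels in $U$ and cost $w/\gamma$ for all other labels. It respects the order and has parameter $\gamma$. It is *violated* if its tail has a label in $U$ and its head has a different label. Its fractional cost satisfies

$$q\ge p\text{ on }U\quad\Longrightarrow\quad\sum_kc_k(e)(p_k-q_k)^+=\frac{w\,d(p,q)}{\gamma}. \tag{4}$$

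We restrict a node to a *list* of labels by giving all other labels a sufficiently large unary cost. Our fractional solutions are supported on the lists and never pay these costs. The *gap* is the supremum of $\min E_h/\min\mathrm{LP}$ over energies built from $U$-edges and unary terms.

**Lemma 3.** *For type O1, the gap is at least*

$$\frac{2^{L-2}}{1+(2^{L-1}-2)/\gamma}.$$

The idea is that a cheaper label can be forced to appear between any two more expensive ones. Each new label then doubles the number of boundaries. A fractional solution needs only a very small mass on the new label.

Fix an integer $N$. For $2\le k\le L$ we define a *$k$-link* between nodes $u,v$ whose lists lie in $\{1,\dots,k\}$. An $L$-link is an $\mathcal L$-edge of weight one. For $3\le k\le L$, a $(k-1)$-link consists of:

- nodes $y_0=u,y_1,\dots,y_N=v$, where the inner nodes are new and have list $\{1,\dots,k-1\}$;
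- new nodes $z_1,\dots,z_N$ with list $\{1,\dots,k\}$;
- $\{1,\dots,k-1\}$-edges $(z_t,y_{t-1})$ and $(z_t,y_t)$ of weight $2^{L-k}$, for every $t$;
- a $k$-link between each two consecutive nodes of $u,z_1,\dots,z_N,v$.

We call the edges in the third item the *zigzag*.

**Claim 3.** *If a labeling respects the lists and $x_u\ne x_v$, then a $k$-link between $u$ and $v$ costs at least $2^{L-k}$.*

**Claim 4.** *Vectors $p_u,p_v$ supported on $\{1,\dots,k\}$ extend to a $k$-link at fractional cost $\lambda_kd(p_u,p_v)$, where*

$$\lambda_L=1,\qquad\lambda_{k-1}=2^{L-k+1}/\gamma+(1+1/N)\lambda_k .$$

Both claims hold for $k=L$. Assume that they hold for $k$, and consider a $(k-1)$-link.

For Claim 3, the label changes at least once along $u,z_1,\dots,z_N,v$, and each change costs at least $2^{L-k}$. If some $z_t$ has label $k$, there are at least two changes. Otherwise every tail in the zigzag has a label in $\{1,\dots,k-1\}$. The zigzag connects $u$ to $v$, so one of its edges is violated, at an additional cost of $2^{L-k}$. In both cases the total is at least $2^{L-k+1}$.

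For Claim 4, put $\delta=d(p_u,p_v)$ and let $\mathbf e_k$ be the unit vector of label $k$. With the minimum taken coordinatewise, set

$$p_{y_t}=p_u+\tfrac tN(p_v-p_u),\qquad p_{z_t}=\min\{p_{y_{t-1}},p_{y_t}\}+\tfrac\delta N\,\mathbf e_k. \tag{5}$$

These are probability vectors. By (4), each of the $2N$ zigzag edges costs $2^{L-k}\delta/(N\gamma)$. Furthermore, $p_{z_{t+1}}-p_{z_t}=(p_v-p_u)/N$, and $d(p_u,p_{z_1})=d(p_{z_N},p_v)=\delta/N$. Thus each of the $N+1$ inner links spans the distance $\delta/N$. Adding the costs proves Claim 4.

To obtain Lemma 3, take a $2$-link between two nodes with lists $\{1\}$ and $\{2\}$. Its minimum energy is at least $2^{L-2}$. Its fractional cost $\lambda_2$ tends to $1+(2^{L-1}-2)/\gamma$ as $N\to\infty$. ∎

For the other orders we use two configurations of distinct labels $a,b,c$. Write ${\uparrow}k=\{\ell:\ell\succeq k\}$.

**A** The label $b$ is incomparable to both $a$ and $c$. The upper sets ${\uparrow}a\cup{\uparrow}c$ and ${\uparrow}b$ meet $\{a,b,c\}$ in $\{a,c\}$ and $\{b\}$.

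**B** The labels $a,b$ are incomparable, and $c$ is above both. The upper sets ${\uparrow}a$, ${\uparrow}b$ and ${\uparrow}c$ meet $\{a,b,c\}$ in $\{a,c\}$, $\{b,c\}$ and $\{c\}$.

We name the corresponding edges by these intersections. Unless stated otherwise, edges now have weight one and new nodes have list $\{a,b,c\}$.

**Lemma 4.** *Every order of type O2 or O3 contains A or B. Every order of type O3 has incomparable labels $k,\ell$ such that either each is incomparable to some further label, or both lie above an incomparable pair.*

*Proof.* We use one consequence of transitivity: a label comparable to both members of an incomparable pair is above both or below both.

If neither A nor B occurs, then every incomparable pair lies above all other labels. There is thus at most one such pair, and the order has type O1.

For type O3, consider the graph of incomparable pairs. If some edge has two endpoints of degree at least two, we have the first alternative. Otherwise every component is a star. At least two components contain an edge, since deleting the center of a sole such star would leave a total order. Choose an edge from each of two components. By the observation above, one of these pairs lies entirely above the other. ∎

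Both configurations can express monotone Boolean formulas. The encodings are related to those used for label cuts [20] and Horn constraints [12].

**Lemma 5.** *Let $\gamma=\infty$, and let $F$ be a formula with binary AND and OR gates whose variables are nodes. Suppose one of the following holds.*

1. *Configuration A occurs, the variables have list $\{a,b\}$, and $b$ means true.*
2. *Configuration B occurs, the variables have list $\{c,\ell\}$ for some $\ell\not\succeq c$, and $\ell$ means true.*

*Then one can add $O(|F|)$ nodes and edges so that a labeling of the variables extends at zero cost if and only if it satisfies $F$.*

*Proof.* In case 1, represent $F$ by a two-terminal network. An occurrence of a variable is a wire, AND is parallel composition, and OR is series composition. Deleting the wires of the true variables separates the terminals exactly when $F$ is true.

Give the terminals the lists $\{a\}$ and $\{c\}$, and the other network nodes the list $\{a,c\}$. Replace a wire $yy'$ of a variable $u$ by a new node $z$, two $\{a,c\}$-edges $(z,y)$ and $(z,y')$, and a $\{b\}$-edge $(z,u)$. Some label of $z$ makes these edges free exactly when $x_y=x_{y'}$ or $u$ is true. This proves case 1.

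In case 2, create a node for each gate and read every label other than $c$ as true. We may assume that the root is a gate, and we give it the list $\{a,b\}$. For a gate $z$ with inputs $u,u'$, add the following.

- For AND, add the $\{c\}$-edges $(u,z)$ and $(u',z)$.
- For OR, add nodes $y,y'$, the $\{a,c\}$-edge $(z,y)$, the $\{b,c\}$-edge $(z,y')$, and the $\{c\}$-edges $(u,y)$ and $(u',y')$.

Suppose that no edge is violated. A true AND gate then has two true inputs. At an OR gate, $x_z=a$ forces $x_y=a$, so $u$ is true. Likewise, $x_z=b$ forces $u'$ to be true. Hence $F$ is satisfied.

Conversely, evaluate the gates on a satisfying assignment. Label every false gate and its auxiliary nodes by $c$, and every true AND gate by $a$. At a true OR gate, label $(z,y,y')$ by $(a,a,c)$ if $u$ is true, and by $(b,c,b)$ otherwise. No edge is violated. ∎

**Lemma 6.** *For types O2 and O3 and finite $\gamma$, the gap is at least $\gamma/3$.*

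*Proof.* By Lemma 4, A or B occurs.

In configuration A, take a zigzag of $\{a,c\}$-edges on nodes $y_0,\dots,y_N$ and $z_1,\dots,z_N$. Give $y_0$ the list $\{a\}$ and $y_N$ the list $\{c\}$. Add the $\{b\}$-edges $(z_t,z_{t+1})$, and charge $z_N$ one unit for label $b$.

If no $z_t$ has label $b$, a zigzag edge is violated. If some $z_t$ does, then either a $\{b\}$-edge is violated or $z_N$ pays. Thus $\min E_h\ge1$. For the fractional solution, use (5) with $b$ in place of $k$. By (4), the zigzag costs $2/\gamma$ and the $\{b\}$-edges cost at most $1/\gamma$. The unary cost is $1/N$.

In configuration B, take nodes $z_0,\dots,z_{N-1}$. For $t\le N-2$, make $z_t$ an OR gate as in Lemma 5, with both inputs equal to $z_{t+1}$ and with auxiliary nodes $y_t,y_t'$. Give $z_0$ the list $\{a,b\}$, and charge $z_{N-1}$ one unit for either of these labels.

If no edge is violated, then every $z_t$ is true and $z_{N-1}$ pays. Again $\min E_h\ge1$. Set

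$$p_{z_t}=\tfrac{N-t}{2N}(\mathbf e_a+\mathbf e_b)+\tfrac tN\mathbf e_c,\qquad p_{y_t}=p_{z_t}+\tfrac{\mathbf e_c-\mathbf e_b}N,\qquad p_{y'_t}=p_{z_t}+\tfrac{\mathbf e_c-\mathbf e_a}N .$$

The last two vectors are nonnegative because $t\le N-2$. The four edges of a gate satisfy the premise of (4), and they span the distances $\frac1N,\frac1N,\frac1{2N},\frac1{2N}$. The unary cost is $1/N$.

In both configurations, $\min\mathrm{LP}\le3/\gamma+1/N$. Let $N\to\infty$. ∎

## 5. Approximation factor

We use the following theorem of Ene, Vondrák and Wu [7], in the form stated in [3, Theorem 1].

> Fix a finite set of cost functions on a finite domain, with values in $[0,1]$, that contains $\mathbf 1[x\ne y]$. Consider minimizing nonnegatively weighted sums of these functions. Assuming the Unique Games Conjecture, every constant factor below the integrality gap of the basic LP relaxation is NP-hard.

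The basic LP chooses a distribution for each variable and a joint distribution with matching marginals for each term.

Our cost functions are the unary indicators and the $U$-edges of weight one. The $\mathcal L$-edge is $\mathbf 1[x\ne y]$. Any vectors $p,q$ have a coupling with mass $\min\{p_k,q_k\}$ on each pair $(k,k)$, and under this coupling an edge has exactly its cost in (3). So the integrality gap of the basic LP is at least the gap of Section 4. Under UGC, Lemmas 3 and 6 are therefore lower bounds on the achievable factor for modular energies.

It remains to show that cooperation multiplies these bounds by $\beta$. We hide a cheap cut, using the technique of [8, 11, 19].

**Lemma 7.** *Fix an order and parameters $\beta,\gamma$. Suppose that an algorithm achieves the factor $R$ for the corresponding cooperative energies. Then, for every rational $\epsilon\in(0,1)$, an algorithm achieves the factor $R(1/\beta+\epsilon)$ for modular energies with the same order and the same $\gamma$.*

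*Proof.* We first move the unary costs of the modular energy to edges. For each pair $i,k$, remove the cost $w=\psi_i(k)$. Join $i$ to a new node by an $\mathcal L$-edge of weight $w$, and charge the new node $w$ for label $k$. If $x_i=k$, at least one of these two charges is paid. The minimum is unchanged, and some optimal labeling now has unary cost zero. Call this minimum $\mathrm{OPT}$.

Let $N=\lceil8^{1/\epsilon}\rceil$. Let $M$ be the encoding length of the instance, increased to a sufficiently large constant if necessary. Replace each edge $e$ by a bundle $B_e$ of $M$ internally disjoint directed paths, each with $N$ edges. Inner nodes have no unary costs. For an edge set $H$, define

$$g_H(A)=\frac{|A|}\beta+\Big(1-\frac1\beta\Big)\min\Big\{|A\setminus H|+\min\{|A\cap H|,\epsilon M\},\ M\Big\},$$

$$f_k^H(A)=\sum_e\frac{c_k(e)}M\,g_H(A\cap B_e).$$

These functions are nondecreasing and submodular. The function $g_H$ equals one on singletons and is at least $|A|/\beta$. Hence the resulting energy $E^H$ respects the order and has parameters $\beta,\gamma$.

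Run the given algorithm on $E^\emptyset$, and let $\hat{\mathbf x}$ be its output. If the tail of a bundle has label $k$ and its head does not, then each of its $M$ paths meets $\Gamma_k(\hat{\mathbf x})$. The bundle then costs at least $c_k(e)$. So the restriction of $\hat{\mathbf x}$ to the original nodes has modular energy at most $E^\emptyset(\hat{\mathbf x})$. We return this restriction.

For the analysis, let $H$ contain one uniformly random edge from each path, independently. For a fixed $A\subseteq B_e$, the event $g_H(A)\ne g_\emptyset(A)$ requires $|A\cap H|>\epsilon M$ and $|A\setminus H|<M$. In particular it requires $|A|<2M$. A union bound over the subsets of $A$ shows that its probability is at most

$$4^MN^{-\epsilon M}\le2^{-M}.$$

The run on $E^\emptyset$ makes polynomially many queries. Hence there is an $H$ for which $f^H$ and $f^\emptyset$ agree on all queries and on all sets $\Gamma_k(\hat{\mathbf x})$. The algorithm also outputs $\hat{\mathbf x}$ on $E^H$, so

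$$E^\emptyset(\hat{\mathbf x})=E^H(\hat{\mathbf x})\le R\min E^H .$$

Finally, take an optimal modular labeling with unary cost zero. Extend it along each path so that the label changes only at the edge in $H$. This gives $\min E^H\le(1/\beta+\epsilon)\,\mathrm{OPT}$. ∎

*Proof of Theorem 1.* For type O1, solve (3) and apply Lemma 2. The result satisfies

$$E_f(\mathbf x)\le E_h(\mathbf x)\le2^{L-2}\min E_h\le2^{L-2}\beta\min E_f.$$

If $2^{L-2}>n+m$, use Lemma 1 instead. The running time is then polynomial even when $L$ is part of the input. The matching lower bound follows from Lemma 3 with $\gamma=\infty$, the theorem of [7], and Lemma 7.

For type O2, Lemma 1 gives the algorithm. Dinur and Safra [5] show that minimizing the number of true variables in a satisfying assignment of a monotone formula $F$ is NP-hard to approximate within $2^{\log^{1-\epsilon}|F|}$, for every $\epsilon>0$. Encode $F$ by Lemmas 4 and 5, taking $\ell=a$ in configuration B. Charge one unit for each true variable. Make each violated edge or list cost at least the number of variables. Any labeling then yields a satisfying assignment of no greater cost, since we can set all variables to true if there is a violation. Conversely, every satisfying assignment extends at its own cost. The reduction thus preserves approximation factors.

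For type O3, take $k,\ell$ from Lemma 4. On variables with list $\{k,\ell\}$, Lemma 5 applies with either label meaning true. Given a hypergraph, let $F$ be the AND over its hyperedges of the OR of their vertices. Encode $F$ twice on the same variables, once for each meaning of true. The minimum energy is zero exactly when the hypergraph has a two-coloring without a monochromatic hyperedge. Deciding this is NP-hard [17]. ∎

*Proof of Theorem 2.* The bound in Lemma 3 is at least $\frac13\min\{\gamma,2^{L-2}\}$. Combine Lemmas 3 and 6 with the theorem of [7] and Lemma 7. ∎

*Proof of Theorem 3.* Sorting the $b_k$ gives a total order, so Theorem 1 supplies the algorithm.

For the lower bound, start from a modular energy on the totally ordered labels $1,\dots,L-1$. By Theorem 1, no constant below $2^{L-3}$ is achievable for these energies under UGC. Splitting the costs into level sets and scaling, we may assume that all data are integers and that all $m$ edges are $U$-edges with $\gamma=\infty$. Lemma 1 solves instances of minimum zero, so assume that the minimum is at least one.

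Let $K$ exceed both $3m/\epsilon$ and the sum of all costs. Add a label $L$ and put $b_j=K^{-2j}$. An edge with $f(\{e\})=K^{2k+1}$ costs at least $K$ for labels $j\le k$ and at most $1/K$ for the others. Call it a *hard $\{1,\dots,k\}$-edge*.

Replace each $U$-edge $(u,v)$ of weight $w$ by new nodes $y,z$, a hard $U$-edge $(u,y)$, and hard $\{1,\dots,L-1\}$-edges $(z,y)$ and $(z,v)$. Charge $z$ the amount $w$ for label $L$. Charge all nodes other than these nodes $z$ the amount $K$ for label $L$.

Consider a labeling of energy below $K$. If it violates an original edge, then $x_y=x_u\ne x_v$. This forces $x_z=L$, at cost $w$. Hence restricting the labeling to the original nodes does not increase its energy. If the energy is at least $K$, any labeling of the original instance is at least as good.

Conversely, extend an original labeling by $x_y=x_u$ and $x_z=L$ at violated edges, and by $x_y=x_z=x_v$ at the others. This adds at most $3m/K<\epsilon$ to its energy. A factor $R$ for scaled costs therefore gives the factor $R(1+\epsilon)$ for $L-1$ ordered labels, and the theorem follows. ∎

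Two quantitative questions remain open. Theorem 2 does not determine the exact constant for finite $\gamma$. For type O2, the true growth of the factor between $2^{\log^{1-\epsilon}n}$ and $n+m$ is unknown.
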